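\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\Cl}{\mathcal{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\fro}{\mathrm{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{exmp}[Def]{Example}
\newtheorem{rmk}{Remark}
\theoremstyle{plain}
\newtheorem{coro}[Def]{Corollary}
\newtheorem{teo}[Def]{Theorem}
\newtheorem{lemma}[Def]{Lemma}

\title{Cauchy-like factorizations of the Fourier matrix:\\
sharp bounds for unitary factors and for bounded coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove two inequalities for Cauchy-like matrices of order $n$ and displacement rank $r$, with arbitrary complex nodes. If the entries have modulus at most one, the determinant has modulus at most $(Cr)^{n/2}$. If the matrix is unitary, multiplication by it changes the mean Shannon entropy of the columns of any unitary matrix by at most $\log(Cr)$. The constant $C$ is absolute. It follows that a factorization of the Fourier matrix into Cauchy-like matrices of displacement ranks $r_1,\ldots,r_k$ satisfies $\prod_i(Cr_i)\ge n$, provided that the factors are unitary or, for the unnormalized Fourier matrix, that their entries have modulus at most one. For $n$ a power of two this bound is attained, up to the value of $C$, by products that approximate the Fourier matrix arbitrarily well. Moreover, the $n\log n$ lower bounds of Morgenstern and Ailon remain valid in their respective models when a whole Cauchy-like transform of bounded displacement rank is charged only a linear cost. As an application, for nonconstant real trigonometric polynomial symbols we bound from both sides the best Toeplitz approximation error in the algebras diagonalized by products of unitary Cauchy-like matrices.
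\end{abstract}

\section{Introduction}

A Cauchy-like matrix of order $n$ and displacement rank at most $r$ has entries
\begin{equation}\label{eq:cauchy}
 K_{ij}=\frac{g_i^Th_j}{x_i-y_j},\qquad g_i,h_j\in\mathbb C^r,\quad x_i\ne y_j.
\end{equation}
It depends on $O(rn)$ parameters, like a block diagonal matrix with blocks of order $r$. Unlike the latter it is dense, and already for $r=1$ all its minors can be nonzero. Thus neither a count of parameters nor a count of nonzero entries prevents the Fourier matrix
\[
 F_n=n^{-1/2}\bigl(\e^{-2\pi\ii jl/n}\bigr)_{j,l=0}^{n-1}
\]
from being a product of three or four such matrices. This paper is about how many are needed.

The question arises in several places. Orthogonal Cauchy-like matrices are the eigenvector matrices of rank-one updates \cite{BNS,Fasino}, and Cuppen's method \cite{Cuppen} builds the sine transform from about $\log_2n$ layers of them. For well distributed nodes, the fast multipole method \cite{GR} applies \eqref{eq:cauchy} to fixed accuracy in linear time, and Cauchy-like factors of $F_n$ have been used to reduce communication in the FFT \cite{EMT}. Toeplitz problems are routinely converted into Cauchy-like ones by the FFT \cite{GKO,Pan}, and one would like to know whether the conversion is itself a Cauchy-like computation.

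Our starting point is the recent work of Fasino, Furch\`i, Loi and Serra-Capizzano \cite{FFLS} on preconditioning. For a unitary $U$, let $\mathbb A(U)$ be the algebra of the matrices $U\Lambda U^*$ with $\Lambda$ diagonal, and let $\PP_U$ be the projection onto it in the Frobenius norm. Let $T_n(f)=(a_{j-l})_{j,l}$ be the Toeplitz matrix formed with the Fourier coefficients of $f$. The Korovkin theory of \cite{Serra} explains why $\PP_U(T_n(f))$ is close to $T_n(f)$ for the Fourier and trigonometric transforms. In \cite{FFLS} this is shown to fail for a single orthogonal Cauchy-like matrix with $r=1$, and the first open question there concerns products and higher displacement ranks. The key tool \cite[Lemma 3.6]{FFLS} is the estimate
\begin{equation}\label{eq:M}
 |\det K|\le 4^nM(K),\qquad M(K)=\max_{\pi\in S_n}\prod_{j=1}^n|K_{\pi(j),j}|,
\end{equation}
proved, with a Catalan number in place of $4^n$, for $r=1$ and real interlacing nodes.

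We establish two inequalities for every $r$ and all complex nodes. The first one (Theorem~\ref{teo:had}) is
\[
 |\det K|\le (Cr)^{n/2}M(K).
\]
So the displacement rank replaces the order in Hadamard's bound $n^{n/2}$. The second one (Theorem~\ref{teo:ent}) concerns the entropy $H(Z)=-\sum_{i,j}|Z_{ij}|^2\log|Z_{ij}|^2$. If $K$ is unitary, then for every unitary $Z$, structured or not,
\[
 |H(KZ)-H(Z)|\le n\log(Cr).
\]
Both inequalities can be iterated. Our main result, Theorem~\ref{teo:main}, is that Cauchy-like factors of $F_n$ with displacement ranks $r_1,\ldots,r_k$ must satisfy
\begin{equation}\label{eq:main}
 (Cr_1)(Cr_2)\cdots(Cr_k)\ge n
\end{equation}
if they are unitary. The same holds for factors of $\sqrt n\,F_n$ with entries of modulus at most one. Conversely, $\prod_i(r_i+1)=n$ is sufficient in both settings, if limits of Cauchy-like matrices are admitted as factors. For $n$ a power of two, the least possible rank with $k$ factors is therefore of order $n^{1/k}$, and the least number of factors of bounded rank is of order $\log n$. For other factorizations we obtain bounds that depend on their conditioning or growth. We do not obtain a lower bound for completely unrestricted factors.

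The two settings are the classical ones for $n\log n$ lower bounds on the Fourier transform. Morgenstern \cite{Morg} used determinants for scalar operations with bounded coefficients. Ailon used the entropy $H$ for $2\times2$ unitary operations \cite{Ailon1}, and later treated well-conditioned computations \cite{Ailon2}. The choice of the two potentials is theirs. What we add is the effect on each potential of a dense Cauchy-like matrix. This does not follow by substituting a multipole approximation, which is inexact, need not preserve unitarity or coefficient bounds, and has a cost that grows at least like $r$ rather than $\log r$. Our proofs do use the far-field expansion behind the multipole method. They also use the smallest disc and the random radius from Har-Peled's proof of the planar separator theorem \cite{HP}.

Section~\ref{sec:cauchy} introduces the matrix classes and proves the two inequalities. Section~\ref{sec:fourier} applies them to the Fourier matrix and to Toeplitz approximation. Section~\ref{sec:end} collects some open questions.

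\section{Cauchy-like matrices}\label{sec:cauchy}

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $D_x=\diag(x)$, and logarithms are natural. The letter $C$ denotes an absolute constant, large enough for all the statements. We do not try to make it small.

\subsection{The displacement classes}

\begin{Def}
For an integer $r\ge1$, let $\Cl_r^\circ$ be the set of complex matrices $K$, possibly rectangular, such that
\[
 \rank(D_xK-KD_y)\le r
\]
for some complex vector $x$ with distinct entries and some complex vector $y$ with distinct entries. Let $\Cl_r$ be the set of limits of matrices in $\Cl_r^\circ$.
\end{Def}

Every matrix \eqref{eq:cauchy} belongs to $\Cl_r$, since repeated nodes can be moved slightly apart. Both classes are stable under transposition, conjugation, permutations of rows and columns, diagonal scalings, and passing to submatrices. The displacement rank does not change if the same invertible affine map is applied to $x$ and $y$.

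We write $\NN$ for the disjoint union of the row indices and the column indices, and call its elements nodes. Row $i$ is located at $x_i$ and column $j$ at $y_j$, so at most two nodes share a location. The only geometric fact we need is the following.

\begin{lemma}\label{lem:disc}
Let $s$ be an integer with $3\le s\le\#\NN$. After an affine change of variable, the disc $|z|\le1$ contains at least $s$ nodes, and for every $t\ge1$ the disc $|z|\le t$ contains at most $9t^2s$ nodes.
\end{lemma}
\begin{proof}
Take a closed disc of least radius containing at least $s$ nodes. Its radius is positive because $s\ge3$, so we can map it to the unit disc. A square of side one fits in a smaller disc, hence contains fewer than $s$ nodes. The disc $|z|\le t$ is covered by $\lceil 2t\rceil^2\le9t^2$ such squares.
\end{proof}

The next lemma supplies the examples that show our bounds to be sharp.

\begin{lemma}\label{lem:blocks}
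A direct sum of unitary matrices of order at most $r+1$ is a limit of unitary matrices of the form \eqref{eq:cauchy} whose nodes are real and all distinct. In particular, it belongs to $\Cl_r$.
\end{lemma}
\begin{proof}
Let the blocks be $U_1,U_2,\ldots$. For each $b$ choose real diagonal matrices $X_b,Y_b$, each with distinct diagonal entries. Adding a multiple of the identity to $Y_b$, we make $U_bY_bU_b^*-X_b$ positive semidefinite and singular. It then equals $G_bG_b^*$, where $G_b$ has $r$ columns. Stack the $G_b$ into a matrix $G$ and put
\[
 D_x=\bigoplus_b(bI+\varepsilon X_b),\qquad A=D_x+\varepsilon GG^*.
\]
The first-order term of $A$, compressed to the $b$-th eigenspace of $\bigoplus_b bI$, is $U_bY_bU_b^*$, which has simple eigenvalues. By first-order perturbation theory, for small $\varepsilon>0$ we have $A=KD_yK^*$ with distinct $y_j$ and with $K$ unitary, $K\to\bigoplus_bU_b$ as $\varepsilon\to0$. Also $D_xK-KD_y=-\varepsilon GG^*K$ has rank at most $r$.

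For fixed $\varepsilon$, the quantity $\det(A-x_iI)$ is a polynomial in the real and imaginary parts of $G$. It is not identically zero, since for $G=[g,0,\ldots,0]$ it equals $\varepsilon|g_i|^2\prod_{l\ne i}(x_l-x_i)$. An arbitrarily small change of $G$ therefore gives $x_i\ne y_j$ for all $i,j$. As the eigenvalues of $A$ are simple, $K$ changes arbitrarily little.
\end{proof}

\subsection{A Hadamard inequality}

Rows with nearby nodes have linear combinations that are almost zero in the distant columns. A Laplace expansion along such combinations has few significant terms, and this gives the following extension of \eqref{eq:M}.

\begin{teo}\label{teo:had}
Let $K\in\Cl_r$ be square of order $n$, and put $\Gamma=4700\sqrt r$. Then
\[
 |\det K|\le\Gamma^nM(K).
\]
In particular, $|\det K|\le\Gamma^n$ if all the entries of $K$ have modulus at most one.
\end{teo}
\begin{proof}
By continuity we may take $K\in\Cl_r^\circ$. We first prove the second assertion, by induction on $n$. For $n<4r$ it follows from Hadamard's inequality.

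Let $n\ge4r$ and apply Lemma~\ref{lem:disc} with $s=8r$. Transposing if necessary, we find a set $I$ of $4r$ rows whose nodes lie in the unit disc. Let $B=[b_1,\ldots,b_n]$ be formed by these rows, and let $X$ be the diagonal matrix of their nodes. Then $\|X\|\le1$ and $\|b_j\|\le2\sqrt r$. There is a $4r\times r$ matrix $G$ whose range contains all the vectors $(X-y_j)b_j$. Choose an $r\times4r$ matrix $Q$ with orthonormal rows such that
\[
 QG=QXG=QX^2G=0.
\]
Multiplying $(X-y_j)b_j$ by $Q(X^2+y_jX+y_j^2)$ gives $QX^3b_j=y_j^3Qb_j$. Hence
\begin{equation}\label{eq:decay}
 \|Qb_j\|\le2\sqrt r\,\delta_j,\qquad \delta_j=\min\{1,|y_j|^{-3}\}.
\end{equation}
By Lemma~\ref{lem:disc},
\begin{equation}\label{eq:sum}
 \sum_j\delta_j=\int_1^\infty3t^{-4}\,\#\{j:|y_j|\le t\}\dd t\le27s=216r.
\end{equation}

By the Cauchy--Binet formula, the squared moduli of the $r\times r$ minors of $Q$ add up to one. There are at most $2^{4r}$ of them, so some $I'\subset I$ of size $r$ satisfies $|\det Q_{I'}|\ge4^{-r}$. Replace the rows $I'$ of $K$ by the rows of $QB$. This multiplies the determinant by $\det Q_{I'}$.

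Now expand along the new rows. The complementary minors are minors of $K$ of order $n-r$, so the induction hypothesis applies to them. To the minors of $QB$ we apply Hadamard's inequality and \eqref{eq:decay}. Using \eqref{eq:sum} and $r!\ge(r/\e)^r$, we obtain
\[
 4^{-r}|\det K|\le\Gamma^{n-r}\sum_{\#J=r}\ \prod_{j\in J}2\sqrt r\,\delta_j
 \le\Gamma^{n-r}\frac{(432\,r^{3/2})^r}{r!}\le\Gamma^{n-r}(432\,\e\sqrt r)^r.
\]
Since $1728\,\e<4700$, the induction is complete.

For general $K$ and $\eta>0$, let $K_\eta$ have entries $|K_{ij}|+\eta$. Linear programming duality for the assignment problem with weights $\log(K_\eta)_{ij}$ gives positive vectors $\alpha,\beta$ with
\[
 (K_\eta)_{ij}\le\alpha_i\beta_j,\qquad\prod_i\alpha_i\beta_i=M(K_\eta).
\]
The first part applies to $D_\alpha^{-1}KD_\beta^{-1}$ and yields $|\det K|\le\Gamma^nM(K_\eta)$. Let $\eta\to0$.
\end{proof}

The dependence on $r$ is the best possible. By Lemma~\ref{lem:blocks}, a direct sum of copies of $\sqrt{r+1}\,F_{r+1}$ lies in $\Cl_r$, and it has $M(K)=1$ and $|\det K|=(r+1)^{n/2}$.

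Hadamard's inequality is also the source of Wilkinson's bound $n^{O(\log n)}$ on the growth in Gaussian elimination \cite{Wilk}. For fixed $r$, his argument now gives a polynomial bound.

\begin{coro}
Gaussian elimination with complete pivoting on a nonsingular $K\in\Cl_r$ of order $n$ has growth factor at most $\Gamma^2n^{\log\Gamma}$.
\end{coro}
\begin{proof}
Schur complements stay in $\Cl_r$. Indeed, the displacement of $K_{22}-K_{21}K_{11}^{-1}K_{12}$ is that of $K$ multiplied by $[-K_{21}K_{11}^{-1},\,I]$ on the left and by $\left[\begin{smallmatrix}-K_{11}^{-1}K_{12}\\ I\end{smallmatrix}\right]$ on the right, and we can pass to limits. Let $\e^{q_j}$ be the modulus of the pivot in the Schur complement of order $j$, and let $\bar q_j=(q_1+\cdots+q_j)/j$. Theorem~\ref{teo:had} gives $\bar q_j\le q_j+\log\Gamma$, so that
\[
 \bar q_{j-1}-\bar q_j=\frac{\bar q_j-q_j}{j-1}\le\frac{\log\Gamma}{j-1}.
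\]
Summing, $q_1\le q_n+(2+\log n)\log\Gamma$. This bounds the last pivot. For the others, apply the same estimate to the leading submatrices of the pivoted matrix.
\end{proof}

\subsection{An entropy inequality}

Determinants say nothing about products of unitary matrices, so we need a second potential. For matrices $Z,Z'$ of the same size, set
\[
 H(Z,Z')=\sum_{i,j}\re\bigl(Z_{ij}\overline{Z'_{ij}}\bigr)\log\frac{2}{|Z_{ij}|^2+|Z'_{ij}|^2},
 \qquad H(Z)=H(Z,Z),
\]
omitting the positions where both entries vanish. The version with two arguments is a variant of the quasi-entropy of \cite{Ailon2}, and serves only for factors that are not unitary.

Given a partition of $\NN$, we call \emph{cut part} of $K$ the matrix that keeps $K_{ij}$ when row $i$ and column $j$ lie in different classes, and is zero elsewhere.

\begin{lemma}\label{lem:cut}
Let $K\in\Cl_r$ be square of order $m$, and let $s\ge\max\{3,r\}$ be an integer. There is a partition of $\NN$ into classes of at most $36s$ nodes whose cut part $N$ satisfies
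\[
 \|N\|_\fro^2\le208\,\|K\|^2\,m\sqrt{r/s}.
\]
\end{lemma}
\begin{proof}
There are finitely many partitions, so we may assume $K\in\Cl_r^\circ$, and also $\|K\|=1$. We remove one class at a time. When fewer than $s$ nodes remain, they form the last class. Otherwise we normalize the remaining nodes as in Lemma~\ref{lem:disc} and remove those with $|z|\le t$, for a suitable $t\in[1,2]$. This class has between $s$ and $36s$ elements. We estimate the entries that join it to the other remaining nodes.

Let $B$ be the submatrix on the remaining nodes with $|z|\le3$. Then $\|B\|_\fro^2\le81s$. Its displacement has rank at most $r$ and norm at most $6$, so $\sum|x_i-y_j|^2|B_{ij}|^2\le36r$. If $t$ is uniform in $[1,2]$, it separates $x_i$ from $y_j$ with probability at most $|x_i-y_j|$. Hence, for some $t$, the squared moduli of the separated entries of $B$ add up to at most
\[
 \sum_{i,j}|x_i-y_j|\,|B_{ij}|^2\le\sqrt{81s\cdot36r}=54\sqrt{rs}.
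\]

Let $B'$ be the submatrix on the remaining nodes with $|x_i|\le2$ and $|y_j|>3$. The matrix with entries $(x_i/y_j-1)B'_{ij}$ has rank at most $r$ and norm at most $5/3$. As $|x_i/y_j-1|\ge1/3$, we get $\|B'\|_\fro^2\le25r$. The same holds with rows and columns exchanged.

One removal thus contributes at most $54\sqrt{rs}+50r\le104\sqrt{rs}$ to $\|N\|_\fro^2$, and there are at most $2m/s$ removals.
\end{proof}

A single partition is not enough for our purpose, because a small fraction of the mass of a vector can carry an entropy of order $\log m$. We shall use the partitions at all scales together, so that each scale is responsible for a bounded amount of entropy.

\begin{teo}\label{teo:ent}
Let $K\in\Cl_r$ be square of order $m$, and let $Z,Z'$ have $m$ rows and the same number of columns.
\begin{enumerate}[\normalfont(a)]
\item If $K$ is unitary and $\|Z\|\le1$, then
\[
 |H(KZ)-H(Z)|\le m\log(Cr).
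\]
\item Let $K$ be invertible, $W=KZ$, $W'=(K^*)^{-1}Z'$ and $\kappa\ge1$. If $\|K\|\le\kappa$ and $Z,Z',W,W'$ have norm at most $\sqrt\kappa$, then
\[
 |H(W,W')-H(Z,Z')|\le2\kappa m\log(Cr\kappa^4).
\]
\end{enumerate}
\end{teo}
\begin{proof}
We treat both parts together. In (a) we take $Z'=Z$ and $\kappa=1$, so that $W'=W$. There it suffices to bound $H(KZ)-H(Z)$ from above, since $K^*\in\Cl_r$.

\emph{Step 1: nested partitions.} Let $\sigma=\lceil r\kappa^4\rceil$ and $s_l=4^{l+1}\sigma$, and fix $L$ with $s_L>2m$. For $0\le l<L$ take the partition given by Lemma~\ref{lem:cut} with $s=s_l$. For $l=L$ take the partition with one class. Let $\mathcal B_l$ be the common refinement of the partitions numbered $l,\ldots,L$. The $\mathcal B_l$ are nested, and the classes of $\mathcal B_l$ have at most $144\cdot4^l\sigma$ nodes. Its cut part $N_l$ satisfies
\begin{equation}\label{eq:Nl}
 \|N_l\|_\fro^2\le208\,m\sum_{j\ge l}2^{-j-1}\le15^2\,2^{-l}m.
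\end{equation}

\emph{Step 2: a smoothed weight.} Let $z,z',w,w'$ be corresponding columns of $Z,Z',W,W'$, not all zero. Define $p$ and $\mu$ on $\NN$ by
\begin{align*}
 p_a&=\tfrac12(|w_i|^2+|w'_i|^2),&\mu_a&=\re\bigl(w_i\overline{w'_i}\bigr)&&\text{if $a$ is row $i$},\\
 p_a&=\tfrac12(|z_j|^2+|z'_j|^2),&\mu_a&=-\re\bigl(z_j\overline{z'_j}\bigr)&&\text{if $a$ is column $j$},
\end{align*}
and write $p(B),\mu(B)$ for their sums over a set $B$. We have $|\mu_a|\le p_a$, and $\mu(\NN)=0$ because $w'^*w=z'^*z$. Let $B_l(a)$ be the class of $a$ in $\mathcal B_l$, and put
\[
 q^{(l)}_a=\sum_{j=l}^L8^{-j}p(B_j(a)),\qquad q_a=q_a^{(0)}.
\]
The bound on the sizes of the classes gives
\begin{equation}\label{eq:q}
 q_a\ge p_a,\qquad\sum_aq_a\le\sum_{j\ge0}8^{-j}\cdot144\cdot4^j\sigma\,p(\NN)=288\,\sigma\,p(\NN).
\end{equation}
The contribution of these columns to $H(W,W')-H(Z,Z')$ is
\begin{equation}\label{eq:split}
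 \sum_a\mu_a\log\frac1{p_a}=-\sum_a\mu_a\log q_a+\sum_a\mu_a\log\frac{q_a}{p_a},
\end{equation}
where the terms with $p_a=0$ are zero.

\emph{Step 3: the first sum on the right of \eqref{eq:split}.} The function $q^{(l)}$ is positive and constant on each class of $\mathcal B_l$. Since $B_l(a)\subset B_{l+1}(a)$, we have $q^{(l+1)}\le q^{(l)}\le9q^{(l+1)}$. Write $\log q$ as the constant $\log q^{(L)}$ plus the sum of the functions $\log(q^{(l)}/q^{(l+1)})$. As $\mu(\NN)=0$,
\[
 \Bigl|\sum_a\mu_a\log q_a\Bigr|\le\log9\,\sum_{l<L}\ \sum_{B\in\mathcal B_l}|\mu(B)|.
\]
For $B\in\mathcal B_l$, let $E_B$ and $E'_B$ be the coordinate projections onto its rows and onto its columns. We have $w=Kz$, $z'=K^*w'$ and $E_B(K-N_l)=(K-N_l)E'_B$. Therefore
\[
 \mu(B)=\re\,w'^*(E_BK-KE'_B)z=\re\,w'^*(E_BN_l-N_lE'_B)z.
\]
By the Cauchy--Schwarz inequality,
\[
 \sum_{B\in\mathcal B_l}|\mu(B)|\le\|w'\|\,\|N_lz\|+\|N_l^*w'\|\,\|z\|.
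\]
The matrix $N_l$ is the same for all columns. The sum of the right-hand side over the columns is thus at most
\[
 \|W'\|_\fro\|N_lZ\|_\fro+\|N_l^*W'\|_\fro\|Z\|_\fro\le2\kappa\sqrt m\,\|N_l\|_\fro\le30\,\kappa m\,2^{-l/2},
\]
by \eqref{eq:Nl}. Summing over $l$, the first sums of all the columns have a total of modulus at most $226\,\kappa m$.

\emph{Step 4: the second sum.} Its logarithms are nonnegative. By \eqref{eq:q} and Jensen's inequality, its modulus is at most
\[
 \sum_ap_a\log\frac{q_a}{p_a}\le p(\NN)\log(288\,\sigma).
\]
The numbers $p(\NN)$ of all the columns add up to at most $2\kappa m$, which proves (b).

In case (a) the column nodes have $\mu_a\le0$ and can be dropped. The row nodes have $\mu_a=p_a$ and total mass $\|z\|^2=p(\NN)/2$. Jensen's inequality now bounds the second sum from above by $\|z\|^2\log(576\,r)$. Since $\|Z\|_\fro^2\le m$, this proves (a).
\end{proof}

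Part (a) has a direct meaning in perturbation theory. Neither the norm of the perturbation nor the size of the spectral gaps appears in it.

\begin{coro}
Let $A,A'$ be normal matrices of order $n$, each with simple eigenvalues, and let $V,V'$ be unitary matrices of their eigenvectors. If $\rank(A'-A)\le r$, then $|H(V')-H(V)|\le n\log(Cr)$.
\end{coro}
\begin{proof}
Write $A=VD_yV^*$, $A'=V'D_xV'^*$ and $K=V'^*V$. Then $D_xK-KD_y=V'^*(A'-A)V$, so $K\in\Cl_r$. Apply Theorem~\ref{teo:ent}(a) with $Z=V^*$.
\end{proof}

\section{The Fourier matrix and Toeplitz approximation}\label{sec:fourier}

We first count the factors of a fast transform, then allow general algorithms, and finally return to the approximation problem of \cite{FFLS}.

\subsection{The number of Cauchy-like factors}

For a unitary matrix $U$, put $\nu=(\max_{j,l}|U_{jl}|)^{-2}$. For the Fourier and Walsh--Hadamard matrices $\nu=n$. For the sine, cosine and Hartley matrices $\nu$ is of order $n$.

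\begin{teo}\label{teo:main}
Let $U=K_k\cdots K_1$ be unitary, where $K_i\in\Cl_{r_i}$ are square matrices of order $n$.
\begin{enumerate}[\normalfont(i)]
\item If the $K_i$ are unitary, then $\prod_i(Cr_i)\ge\e^{H(U)/n}\ge\nu$.
\item For any factors, $\prod_i(Cr_i)\ge\nu/\gamma^2$, where
\[
 \gamma=\sqrt\nu\,\max_{j_0,\ldots,j_k}\ \prod_{i=1}^k|(K_i)_{j_i,j_{i-1}}|
\]
compares the largest term in the expanded product with the largest entry of $U$. In particular, if $\sqrt\nu\,U$ is a product of such matrices with entries of modulus at most one, then $\prod_i(Cr_i)\ge\nu$.
\item If all the partial products $K_i\cdots K_1$ have spectral condition number at most $\kappa$, then $\prod_i(Cr_i\kappa^4)\ge\nu^{1/(2\kappa)}$.
\item For any factors, $\prod_i(Cr_ik^4\Pi^4)\ge\nu$, where $\Pi=\prod_i\|K_i\|$.
\end{enumerate}
\end{teo}
\begin{proof}
(i) We have $H(I)=0$ and $H(U)\ge n\log\nu$. Apply Theorem~\ref{teo:ent}(a) to each factor in turn.

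(ii) For each $i$ choose a permutation attaining $M(K_i)$. Following these permutations from each of the $n$ starting indices writes $\prod_iM(K_i)$ as a product of $n$ terms, each at most $\gamma/\sqrt\nu$. By Theorem~\ref{teo:had},
\[
 1=|\det U|\le\prod_i(Cr_i)^{n/2}M(K_i)\le\Bigl(\frac{\gamma^2}{\nu}\prod_i(Cr_i)\Bigr)^{n/2}.
\]
For the last assertion, divide one factor by $\sqrt\nu$. Then $\gamma\le1$.

(iii) Let $V_i$ be the positive multiple of $K_i\cdots K_1$ with $\|V_i\|=\|V_i^{-1}\|\le\sqrt\kappa$. Then $V_0=I$ and $V_k=U$, while $V_iV_{i-1}^{-1}\in\Cl_{r_i}$ has norm at most $\kappa$. The quantity $H(V_i,(V_i^*)^{-1})$ goes from $0$ to at least $n\log\nu$. By Theorem~\ref{teo:ent}(b), its $i$-th increment is at most $2\kappa n\log(Cr_i\kappa^4)$.

(iv) Note that $\Pi\ge1$. Apply Lemma~\ref{lem:cut} to $K_i$ with $s_i=\lceil r_i(30k\Pi)^4\rceil$, and let $K_i'$ be $K_i$ minus its cut part. Up to permutations, $K_i'$ is a direct sum of submatrices of $K_i$. Hence
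\[
 \|K'_i\|\le\|K_i\|,\qquad\|K_i-K'_i\|_\fro\le\frac{\|K_i\|\sqrt n}{2k\Pi}.
\]
Replacing the factors one at a time gives $\|U-K'_k\cdots K'_1\|_\fro^2\le n/4$. Each column of $K'_k\cdots K'_1$ has at most $S=\prod_i(36s_i)$ nonzero entries, so the same squared norm is at least $n(1-S/\nu)$. Thus $S\ge3\nu/4$, which implies the claim.
\end{proof}

The classical FFT shows that (i) and (ii) are sharp.

\begin{teo}\label{teo:sharp}
Let $n=m_1\cdots m_k$ with $m_i\le r_i+1$. Then $F_n=K_k\cdots K_1$, where $K_i\in\Cl_{r_i}$ is unitary and its nonzero entries have modulus $m_i^{-1/2}$. Each $K_i$ is a limit of unitary matrices \eqref{eq:cauchy} with distinct real nodes and displacement rank at most $r_i$.
\end{teo}
\begin{proof}
The mixed-radix Cooley--Tukey factorization \cite{VL} writes $F_n$ as a product of $k$ matrices. Up to permutations and unitary diagonal scalings, the $i$-th one is $I_{n/m_i}\otimes F_{m_i}$. Apply Lemma~\ref{lem:blocks}.
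\end{proof}

\begin{coro}
Let $n$ be a power of two and $k\ge1$. The least $r$ for which $F_n$ is a product of $k$ unitary matrices in $\Cl_r$ satisfies
\[
 C^{-1}n^{1/k}\le r\le2n^{1/k}.
\]
The same holds for factorizations of $\sqrt n\,F_n$ into $k$ square matrices in $\Cl_r$ with entries of modulus at most one. In both cases, for fixed $r$ the least number of factors is $\Theta(\log n)$.
\end{coro}
\begin{proof}
Write $n$ as a product of $k$ powers of two, each at most $2n^{1/k}$, and combine the two theorems. In the second case use the factors $\sqrt{m_i}\,K_i$. For the last assertion take all $m_i=2$.
\end{proof}

\begin{rmk}
Limits are not needed to reach the order $\log n$. If $K$ is a unitary matrix \eqref{eq:cauchy} of order $n/2$ with $r=1$, then $I\otimes F_2=(K\otimes F_2)(K^*\otimes I_2)$. Hence, for $n$ a power of two, $F_n$ is exactly a product of $2\log_2n$ unitary matrices \eqref{eq:cauchy} with $r=2$.
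\end{rmk}

\begin{rmk}
A rough approximation is not much cheaper. Let $U$ be unitary with $\|U-F_n\|_\fro\le\varepsilon\sqrt n$ and $\varepsilon<1$. Then $\sum|U_{jl}|\ge(1-\varepsilon^2/2)n^{3/2}$. The function $p\mapsto1/(2-\log p)$ is concave on $[0,1]$, so the Cauchy--Schwarz and Jensen inequalities give
\[
 \Bigl(\sum_{j,l}|U_{jl}|\Bigr)^2\le\bigl(H(U)+2n\bigr)\frac{n^2}{2+\log n}.
\]
By Theorem~\ref{teo:main}(i), unitary factors of $U$ satisfy $\prod_i(Cr_i)\ge\e^{-2}n^{1-\varepsilon^2}$.
\end{rmk}

\subsection{Algorithms with Cauchy-like steps}

An algorithm need not be organized in layers of order $n$. We consider two models, with no restriction on the number of steps or on the memory.

A \emph{bounded algorithm} starts from the $n$ input variables. Its $i$-th step selects some of the linear forms already available, multiplies them by a matrix $K_i\in\Cl_{r_i}$ with entries of modulus at most one, and stores the results. We denote by $m_i$ the larger dimension of $K_i$. The algorithm computes $A$ if all the rows of $A$ are among the stored forms.

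A \emph{unitary algorithm} starts from the input vector padded with any number of zeros. Its $i$-th step applies a unitary $K_i\in\Cl_{r_i}$ to $m_i$ of the coordinates. It computes $U$ if it turns every input $b$ into $Ub$ padded with zeros.

For $m_i\le2$ these are the models of \cite{Morg} and \cite{Ailon1}, the latter with extra memory.

\begin{teo}
Every bounded algorithm for a nonsingular matrix $A$, and every unitary algorithm for $U$, satisfies respectively
\[
 \sum_im_i\log(Cr_i)\ge2\log|\det A|,\qquad\sum_im_i\log(Cr_i)\ge H(U).
\]
For $A=\sqrt n\,F_n$ and $U=F_n$ both right-hand sides equal $n\log n$.
\end{teo}
\begin{proof}
As in \cite{Morg}, let $\Delta$ be the largest modulus of the determinant of $n$ available forms. Initially $\Delta=1$. Consider a determinant that involves $p\ge1$ forms created at step $i$. By multilinearity it is a sum of at most $2^{m_i}$ terms. Each term is a minor of $K_i$ of order $p$ times a determinant of older forms. By Theorem~\ref{teo:had}, the step multiplies $\Delta$ by at most $(9400\sqrt{r_i})^{m_i}$. At the end $\Delta\ge|\det A|$.

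In a unitary algorithm, the current vector is the image of the input under a matrix with orthonormal columns, initially of entropy zero. Step $i$ replaces a submatrix $Z$ of $m_i$ rows by $K_iZ$, and $\|Z\|\le1$. Apply Theorem~\ref{teo:ent}(a).
\end{proof}

Thus, in either model, even an exact linear-time routine for Cauchy-like matrices of bounded displacement rank would not lead to a Fourier transform of cost $o(n\log n)$. The same is true for the Toeplitz matrix $(\e^{\pi\ii(j-l)^2/n})_{j,l}$, which is a unitary diagonal scaling of $\sqrt n\,F_n$.

\begin{exmp}[Divide and conquer]
The eigenvector matrix of the tridiagonal matrix $T_n(\cos t)$ is the sine matrix, for which $\nu\ge(n+1)/2$. Cuppen's method \cite{Cuppen} represents it by a unitary algorithm with $r_i=1$ and $\sum_im_i\le n\lceil\log_2n\rceil$. Deflated steps are limits of undeflated ones, since the merged tridiagonal matrices have simple eigenvalues. No other unitary algorithm with bounded displacement ranks can lower this total size by more than a constant factor.
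\end{exmp}

\subsection{The Korovkin test for products}

An algebra can approximate Toeplitz matrices although its transform is far from $F_n$. Nevertheless, the entropy of the transform limits the accuracy. Put
\[
 E(f,U)=\|T_n(f)-\PP_U(T_n(f))\|_\fro,\qquad
 \beta_n(f)=\sum_{l\in\mathbb Z}\min\{|l|,n\}\,|a_l|^2.
\]
We have $\beta_n(f)=o(n)$ for $f\in L^2$, and $\beta_n(f)=O(1)$ for Lipschitz periodic $f$. Let $\tau$ be the normalized Lebesgue measure on $[0,2\pi]$.

\begin{teo}\label{teo:toep}
\begin{enumerate}[\normalfont(a)]
\item Let $f\in L^2$ be real. Assume that the distribution of its values under $\tau$ has a density $\varrho$ with $\varrho\log\varrho$ integrable, and put $h=-\int\varrho\log\varrho$. If $U$ is a product of unitary matrices $K_i\in\Cl_{r_i}$, then
\[
 \frac{E(f,U)^2+\beta_n(f)}{n}\ge\frac{\e^{2h}}{2\pi\e}\prod_i(Cr_i)^{-2}.
\]
\item Let $m=\prod_{i=1}^k(r_i+1)$ be even and divide $n$. There is a product $U=K_0K_1\cdots K_k$ of unitary matrices, with $K_0\in\Cl_1$ and $K_i\in\Cl_{r_i}$, such that
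\[
 E(f,U)\le\ell\Bigl(\frac{\pi\sqrt n}{m}+2\Bigr)
\]
for every complex $f$ and every $\ell$ with $|f(t)-f(t')|\le\ell\,|\e^{\ii t}-\e^{\ii t'}|$ for all $t,t'$.
\end{enumerate}
\end{teo}
\begin{proof}
(a) As in \cite[Theorem 3.7]{FFLS}, put $p_l(t)=\sum_jU_{jl}\e^{\ii jt}$ and $\lambda_l=\int f|p_l|^2\dd\tau$. Then $\int|p_l|^2\dd\tau=1$, $\sum_l|p_l|^2=n$, and $E(f,U)^2=\|T_n(f)\|_\fro^2-\sum_l\lambda_l^2$. Consequently,
\begin{equation}\label{eq:D}
 D:=\frac1n\sum_l\int(f-\lambda_l)^2|p_l|^2\dd\tau=\frac{E(f,U)^2+\beta_n(f)}n,
\end{equation}
and $D>0$ because $f$ is not constant. Hirschman's inequality \cite{Hirsch}, obtained by differentiating the Hausdorff--Young inequality at the exponent $2$, states that
\[
 -\sum_j|U_{jl}|^2\log|U_{jl}|^2\ge\int|p_l|^2\log|p_l|^2\dd\tau.
\]
We continue as in Shannon's lower bound for the rate-distortion function \cite[Chapter 10]{CT}. Let $g$ be the centered Gaussian density with variance $D$, and let $g_l=g(f-\lambda_l)/\varrho(f)$. Then $\int g_l\dd\tau\le1$, so Jensen's inequality gives $\int|p_l|^2\log|p_l|^2\dd\tau\ge\int|p_l|^2\log g_l\dd\tau$. Averaging over $l$,
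\[
 \frac{H(U)}n\ge h-\frac12\log(2\pi\e D).
\]
Theorem~\ref{teo:main}(i) completes the proof.

(b) We use Berg's gradual exchange technique \cite{Berg}. Write $m=2a$ and $n=Lm$. Index the canonical basis modulo $n$, and let $Se_j=e_{j+1}$. For $0\le l<L$ and $0\le j\le a$, put $\theta_j=\pi j/m$ and
\begin{align*}
 u_{l,j}&=\phantom{-}\cos\theta_j\,e_{la+j}+\sin\theta_j\,e_{-(l+1)a+j},\\
 v_{l,j}&=-\sin\theta_j\,e_{la+j}+\cos\theta_j\,e_{-(l+1)a+j}.
\end{align*}
The vectors with $j<a$ are the columns of an orthogonal matrix $K_0$. Up to permutations it is a direct sum of plane rotations, so $K_0\in\Cl_1$. Define $\widetilde S$ on this basis by $u_{l,j}\mapsto u_{l,j+1}$ and $v_{l,j}\mapsto v_{l,j+1}$. On each basis vector $S$ and $\widetilde S$ differ by at most $\pi/m$, so $\|S-\widetilde S\|_\fro\le\pi\sqrt n/m$. Moreover,
\[
 u_{l,a}=v_{l-1,0},\quad v_{l-1,a}=-u_{l,0}\quad(1\le l<L),\qquad
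 u_{0,a}=u_{0,0},\quad v_{L-1,a}=-v_{L-1,0}.
\]
Thus, with the columns suitably ordered, $K_0^T\widetilde SK_0$ is a direct sum of cyclic and skew-cyclic shifts of orders $m$ and $m/2$. Each of them is diagonalized by a Fourier matrix with a unitary diagonal scaling. Factor these Fourier matrices as in the proof of Theorem~\ref{teo:sharp}, and apply Lemma~\ref{lem:blocks} to the direct sum of the $i$-th factors. This gives a product $U$ of the required form with $\widetilde S\in\mathbb A(U)$.

Write $f(t)=\varphi(\e^{\ii t})$. For unitary operators $A,A'$ one has $\|\varphi(A)-\varphi(A')\|_\fro\le\ell\|A-A'\|_\fro$, also in infinite dimension \cite{Kit}. Hence $\|\varphi(S)-\varphi(\widetilde S)\|_\fro\le\ell\pi\sqrt n/m$.

Next let $A$ be the bilateral shift, and let $A'$ be obtained from it by sending $e_{n-1}$ to $e_0$ and $e_{-1}$ to $e_n$. Then $\|A-A'\|_\fro=2$. Compressing to the indices $0,\ldots,n-1$ gives $\|T_n(f)-\varphi(S)\|_\fro\le2\ell$. Since $\varphi(\widetilde S)\in\mathbb A(U)$, the claim follows.
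\end{proof}

Both parts apply to every nonconstant real trigonometric polynomial, because its density $\varrho$ has compact support and only finitely many singularities, of integrable power type. For such a symbol, fix the ranks $1,r_1,\ldots,r_k$ as in (b) and let $n$ be a large multiple of $m$. The least value of $E(f,U)/\sqrt n$ then lies between
\[
 \frac{c_f\,C^{-k}}{r_1\cdots r_k}\qquad\text{and}\qquad\frac{c'_f}{r_1\cdots r_k},
\]
with $c_f,c'_f>0$ depending only on $f$. The condition $E(f,U_n)=O(1)$, which is the usual route to strong clustering, has the following cost.

\begin{coro}
Let $f$ be a nonconstant real trigonometric polynomial, let $r$ be fixed, and let $n$ run over the powers of two. To have $E(f,U_n)=O(1)$ with $U_n$ a product of unitary matrices in $\Cl_r$, one needs $\Omega(\log n)$ factors, and $\lceil\frac12\log_2n\rceil+1$ factors suffice.
\end{coro}
\begin{proof}
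With $k$ factors, part (a) forces $(Cr)^{2k}\ge cn$ for some $c>0$. In part (b) take all $r_i=1$ and $m=2^{\lceil(\log_2n)/2\rceil}$.
\end{proof}

\begin{exmp}[The test functions]
Suppose that $U$ passes a Korovkin test of \cite[Section 3.1]{FFLS} with error $\theta$. This means that, for some points $t_l$,
\[
 |(U^*T_n(g)U)_{ll}-g(t_l)|\le\theta\qquad\text{for all }l,
\]
either for $g\in\{\cos t,\cos2t\}$ or for $g\in\{\cos t,\sin t\}$. Expanding $(\cos t-\cos t_l)^2$ in the first case and $|\e^{\ii t}-\e^{\ii t_l}|^2$ in the second, we see that $D\le3\theta$ in \eqref{eq:D} for $f=\cos t$. The arcsine distribution has $h=\log(\pi/2)$. So every product of unitary $K_i\in\Cl_{r_i}$ satisfies
\[
 \theta\ge\frac{\pi}{24\,\e}\prod_i(Cr_i)^{-2}.
\]
In particular, the strong test $\theta=O(1/n)$ cannot be passed with $o(\log n)$ unitary factors of bounded displacement rank.
\end{exmp}

\section{Conclusion}\label{sec:end}

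For determinants and for entropy, a Cauchy-like matrix of displacement rank $r$ behaves like a direct sum of blocks of order $O(r)$, wherever its nodes lie. As a result, among factorizations of the Fourier matrix that are unitary or have bounded coefficients, the Cooley--Tukey factorization is optimal up to a constant factor in each displacement rank. For unitary factors, the same trade-off between number and rank governs the Toeplitz approximation problem raised in \cite{FFLS}. The following questions are left open.
\begin{itemize}
\item Can $F_n$ be a product of a bounded number of unrestricted matrices in $\Cl_1$? By Theorem~\ref{teo:main}(ii) and (iv), both $\gamma$ and the product of the norms would have to grow at least like a power of $n$.
\item Are $\Omega(\log n)$ factors of bounded displacement rank needed for $F_n$ if one only assumes $\|K_i\|\le2$? Theorem~\ref{teo:main}(iv) gives $\Omega(\sqrt{\log n})$.
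\item What are the best constants in Theorems~\ref{teo:had} and~\ref{teo:ent}? Ours are far too large to be informative at practical sizes, whereas \eqref{eq:M} suggests that the true ones are small.
\end{itemize}

\end{document}
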